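# Precision lower bounds for an inexact proximal gradient algorithm on total variation and nuclear norm problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact proximal gradient algorithm with extrapolation of Jia, Wu and Dong accepts a point when the subproblem has a small subgradient there. We prove lower bounds on the arithmetic that this test requires, whatever inner solver is used. For isotropic total variation denoising of $n\times n$ images over the unit box, a point with a subgradient of norm at most $\varepsilon$ needs $(1+o(1))\,n^2\log_2(1/\varepsilon)$ binary digits *per pixel* in the worst case, as $n\to\infty$ and $\varepsilon\to0$. This many digits always suffice. For the nuclear norm over the same box and $n\ge36$, there is an open set of data on which an absolute tolerance forces an entry of algebraic degree $2^{\lfloor(n-6)/10\rfloor}$. If $n\ge76$, this entry cannot be obtained from rational inputs by arithmetic, radicals and singular value decompositions of order $n$. In both cases an inner loop of the algorithm can be forced never to end. We give a $10\times10$ image on which this happens in double precision.

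**Keywords:** Proximal gradient algorithm; Relative error criterion; Total variation; Nuclear norm; Bit complexity; Algebraic degree

## 1 Introduction

Our subject is the composite problem

$$\min_x\ F(x):=f(x)+g(x),\tag{1}$$

in which $\nabla f$ is Lipschitz continuous with modulus $L$ and $g$ is proper, closed and convex. The proximal gradient algorithm with extrapolation [1] treats (1) by the scheme

$$y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=\operatorname{prox}_{g/L}\big(y^k-\nabla f(y^k)/L\big).\tag{2}$$

When the proximal mapping has no closed form, an inner solver must approximate it. Jia, Wu and Dong [2] stop that solver once

$$\begin{gathered}|\langle d^{k+1},x^k-x^{k+1}\rangle|+\|d^{k+1}\|^2\le\sigma\|x^k-x^{k+1}\|^2\\ \text{for some }\ d^{k+1}\in\partial g(x^{k+1})+L(x^{k+1}-y^k)+\nabla f(y^k).\end{gathered}\tag{3}$$

For semi-algebraic $f$ and $g$, they prove that bounded runs converge, with rates determined by a Kurdyka–Łojasiewicz exponent. These rates count outer iterations. The inner work is measured experimentally, for $g$ equal to the $\ell_1$ norm plus the indicator of the unit box.

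Criterion (3) asks for a true subgradient at the accepted point. Conditions of this kind go back to [3, 4] and are central to the convergence theory of [5]. They are known to be awkward. Small subgradients force iterates onto active manifolds [6], and black-box methods cannot find small subgradients of general Lipschitz functions in finite time [7]. Many authors therefore use enlarged subdifferentials or objective gaps [8–11], for which inner complexity bounds are available [12]. None of this rules out a solver that is designed for one known regularizer and rounds its output onto the correct manifold, in the spirit of [13]. So one may ask whether the results of [2] can be supplemented by a modest bound on the inner work, at least for standard regularizers.

We keep the box $S=[0,1]^{n\times n}$, take $g=R+\delta_S$, and vary $R$. Call $x$ $\varepsilon$-stationary if $\frac12\|\cdot-b\|^2+g$ has a subgradient of norm at most $\varepsilon$ at $x$. In the worst case over the data $b$, three different behaviors occur.

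| Regularizer $R$ | What an entry of an $\varepsilon$-stationary point needs |
|---|---|
| $\ell_1$ norm or anisotropic total variation | at most $\lceil\log_2(n/\varepsilon)\rceil$ bits |
| isotropic total variation [14, 15] | $(1+o(1))\,n^2\log_2(1/\varepsilon)$ bits, as $n\to\infty$ and $\varepsilon\to0$ |
| nuclear norm, $n\ge36$ | algebraic degree at least $2^{\lfloor(n-6)/10\rfloor}$, for $\varepsilon$ below an absolute constant |

The first line is elementary. The other two are Theorems 3.5 and 3.10, and both lower bounds hold on open sets of data. In contrast, an objective gap of $\varepsilon$ needs only $O(\log(n/\varepsilon))$ bits in these two cases. The convergence theorems of [2] remain valid, but they cannot be supplemented by a guarantee that the inner loops terminate in the arithmetic models considered here.

The closest lower bounds that we know concern exact solutions: their algebraic degree in geometric and semidefinite optimization [16, 17], and their size in semidefinite programming [18]. We know of no earlier bound of either type for approximate stationarity with a fixed standard regularizer. For total variation, Nikolova [19] showed that flat regions survive perturbations of the data. Our proof shows that a nonzero profile decaying geometrically through almost all pixels can survive as well. For the nuclear norm we use three established ideas: polynomial equations can be encoded by rank conditions [20, 21], small subgradients detect a sharp minimizer [3], and Galois groups obstruct computation by radicals and low-degree roots [16, 22]. The new step is an encoding inside the unit box whose sharpness constant does not depend on $n$.

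Section 2 fixes notation and quotes two known results. Section 3 relates criterion (3) to stationarity and proves the main theorems. Section 4 works out an example in double precision, and Sect. 5 concludes.

## 2 Preliminaries

We work in $\mathbb R^{n\times n}$ with the Frobenius norm $\|\cdot\|$ and the entrywise maximum norm $\|\cdot\|_\infty$. We put $N=n^2$, write $\mathbf 1$ for an array of ones, and let $e_u$ be the unit array at the pixel $u$. Constants hidden in $O(\cdot)$ are absolute. For $0<\varepsilon<1$ we write $\Lambda=\log_2(1/\varepsilon)$.

For $u=(i,j)$, let $D_ux=(x_{i+1,j}-x_{ij},\ x_{i,j+1}-x_{ij})$, where a difference that leaves the grid is zero. The isotropic total variation is

$$\mathrm{TV}(x)=\sum_u\|D_ux\|,$$

and the anisotropic one is $\sum_u\|D_ux\|_1$. The operator $D=(D_u)_u$ has norm at most $\sqrt8$. The subgradients of $\mathrm{TV}$ at $x$ are the arrays $\sum_uD_u^T\pi_u$ with $\|\pi_u\|\le1$ and with $\pi_u=D_ux/\|D_ux\|$ whenever $D_ux\ne0$.

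For $i,j<n$, the term indexed by $(i,j)$ involves the *triangle* $\{(i,j),(i+1,j),(i,j+1)\}$. A pixel lies in at most three triangles, and two pixels share at most one.

**Definition 2.1** (Approximate stationarity) Let $F_b(x)=\frac12\|x-b\|^2+g(x)$. A point $x$ is *$\varepsilon$-stationary for $b$* if $\operatorname{dist}(0,\partial F_b(x))\le\varepsilon$.

**Definition 2.2** (Precision) The *precision* $p_g(n,\varepsilon)$ is the least integer $p\ge0$ such that every $b$ has an $\varepsilon$-stationary point with entries in $2^{-p}\mathbb Z$. It is $+\infty$ if there is no such integer.

**Definition 2.3** (Reachable numbers) Fix a field $\mathbb K_0$ generated over $\mathbb Q$ by a possibly empty set of algebraically independent real numbers. A number is *$M$-reachable* if it lies in a finite tower $\mathbb K_0\subset\mathbb K_1\subset\dots\subset\mathbb K_j\subset\mathbb C$ in which each field is the splitting field, over its predecessor, of a polynomial of degree less than $M$ or of a binomial $T^k-a$.

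Definition 2.3 covers rational inputs, almost all real inputs and, with probability one, independent random numbers having densities. It allows arithmetic, branching and radicals of every order. It also allows eigenvalue and singular value decompositions of order less than $M$, with the vectors found by elimination and orthonormalization.

*Remark 2.4* The relation $w\in x-b+\partial g(x)$ says that $x=\operatorname{prox}_g(b+w)$. Hence the $\varepsilon$-stationary points for $b$ are exactly the points $\operatorname{prox}_g(b')$ with $\|b'-b\|\le\varepsilon$.

The next two results are used for the nuclear norm $\|\cdot\|_*$.

**Lemma 2.5** ([23]) *Let $X=U\Sigma V^T$ be a compact singular value decomposition, and let $\mathcal N=\{Z:U^TZ=0,\ ZV=0\}$. The subgradients of $\|\cdot\|_*$ at $X$ are the matrices $UV^T+Z$ with $Z\in\mathcal N$ of spectral norm at most one.*

**Lemma 2.6** ([24]) *Let $a,c$ be integers with $\gcd((M-1)a,Mc)=1$. If $T^M+aT+c$ is irreducible over $\mathbb Q$, then its Galois group is the symmetric group $\mathfrak S_M$.*

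## 3 Algorithm and precision analysis

We first explain how a lack of representable stationary points affects the algorithm. We then treat the two regularizers in turn.

### 3.1 The inexact algorithm with restricted iterates

As in [2], write $f=f_1-f_2$, where $f_1,f_2$ are convex and their gradients have Lipschitz moduli $L\ge l$. For convex $f$ one may take $l=0$.

> **Algorithm 1** ([2]) Take $0\le\sigma<L/2$, $0\le\beta_k\le\bar\beta<\sqrt{(L-2\sigma)/(L+l)}$, $\mathrm{tol}>0$ and $x^{-1}=x^0\in\operatorname{dom}g$. For $k=0,1,\dots$:
>
> **Step 1.** Form $y^k$ as in (2).
>
> **Step 2.** Find $x^{k+1}$ satisfying (3).
>
> **Step 3.** Stop if $\|x^{k+1}-x^k\|\le\mathrm{tol}$.

A *run* is a sequence produced by Steps 1 and 2. We restrict only the iterates, to the set $\mathcal M$ of points that the inner solver can return. The vector $d^{k+1}$ may be arbitrary, and (3) is evaluated exactly.

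**Lemma 3.1** *Suppose that no point of $\mathcal M$ is $\varepsilon$-stationary for $b$, and consider runs with $x^1,x^2,\ldots\in\mathcal M$.*

(i) *For any $f$, convex or not, no such run converges to a point $x^*$ with $\|x^*-\nabla f(x^*)-b\|<\varepsilon$.*

(ii) *For $f=\frac12\|\cdot-b\|^2$ and any $L\ge1$, no such run is infinite.*

(iii) *If moreover $L=1$ and $\mathrm{tol}\le\varepsilon$, then Step 3 never stops the run. Thus some execution of Step 2 never ends.*

*Proof* Put $\Delta_k=x^k-x^{k-1}$. By (3), $\|d^{k+1}\|\le\sqrt\sigma\|\Delta_{k+1}\|$.

(i) If $x^k\to x^*$, then the subgradients $\xi^{k+1}=d^{k+1}-L(x^{k+1}-y^k)-\nabla f(y^k)\in\partial g(x^{k+1})$ tend to $-\nabla f(x^*)$. So $x^k-b+\xi^k\in\partial F_b(x^k)$ eventually has norm less than $\varepsilon$, a contradiction.

(ii) Here $d^{k+1}$ is a subgradient at $x^{k+1}$ of the $L$-strongly convex function $F_b+\frac{L-1}2\|\cdot-y^k\|^2$. Comparing its values at $x^k$ and $x^{k+1}$, as in [2, Lemma 3.2], gives

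$$F_b(x^{k+1})+\Big(\frac L2-\sigma\Big)\|\Delta_{k+1}\|^2\le F_b(x^k)+\frac{L-1}2\bar\beta^2\|\Delta_k\|^2 .$$

Since $(L-1)\bar\beta^2<L-2\sigma$, an infinite run has $\Delta_k\to0$. Then $d^{k+1}-(L-1)(x^{k+1}-y^k)\in\partial F_b(x^{k+1})$ tends to zero, a contradiction.

(iii) Now $d^{k+1}\in\partial F_b(x^{k+1})$, so $\varepsilon<\|d^{k+1}\|\le\|\Delta_{k+1}\|$. □

### 3.2 Precision analysis for total variation

For the upper bound, we round at a scale that is far from all the numbers $\|D_ux\|$.

**Lemma 3.2** *Let $g=\mathrm{TV}+\delta_S$ or $g=\mathrm{TV}$, let $\xi\in\partial g(x)$, and let $0<\varepsilon<1$. There are an integer $0\le j\le N(\Lambda+66)$, a point $\hat x$ with entries in $2^{-j}\mathbb Z$, and $\hat\xi\in\partial g(\hat x)$ such that $\|\hat x-x\|+\|\hat\xi-\xi\|\le\varepsilon$.*

*Proof* Write $\xi=\sum_uD_u^T\pi_u+\nu$, where $\nu$ is normal to $S$ at $x$, or zero if there is no box. Let $a_u=\|D_ux\|$. At most $N-1$ of these numbers are nonzero.

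For an integer $j$ put $h=2^{-j}$, and call $j$ *blocked* if $h<a_u<h/\varepsilon$ for some $u$. At most $(N-1)(\Lambda+1)$ integers are blocked. Define

$$w_j=\sum_{a_u\le h}\frac{a_u}h+\sum_{a_u\ge h/\varepsilon}\frac h{\varepsilon a_u}.$$

Summing two geometric series for each $u$ gives $\sum_jw_j\le4N$. Hence one of the first $64N$ unblocked integers $j\ge\log_2(2n/\varepsilon)$ has $w_j\le1/16$. Fix this $j$. It satisfies

$$j\le\Lambda+\log_2n+2+(N-1)(\Lambda+1)+64N\le N(\Lambda+66).$$

Take one number $\tau$, uniformly distributed in $[0,1)$, and put $\hat x_u=h\lfloor x_u/h+\tau\rfloor$ for all $u$. This rounding is monotone and fixes $0$ and $1$. So it preserves $S$, and $\nu$ is still normal at $\hat x$. All rounding errors lie in one interval of length $h$ containing zero. Therefore $\|\hat x-x\|\le nh\le\varepsilon/2$ and $\|D_u\hat x-D_ux\|\le\sqrt2h$.

Two numbers at distance $a$ are rounded differently with probability at most $a/h$. The probability that $D_u\hat x\ne0$ for some $u$ with $a_u\le h$ is thus at most $\sqrt2w_j<1$. Fix $\tau$ so that this does not happen, and keep $\hat\pi_u=\pi_u$ for these $u$.

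Every other $u$ has $a_u\ge16h/\varepsilon$, so $D_u\hat x\ne0$. Its unit vector $\hat\pi_u=D_u\hat x/\|D_u\hat x\|$ satisfies $\|\hat\pi_u-\pi_u\|\le2\sqrt2h/a_u$. Then $\hat\xi=\sum_uD_u^T\hat\pi_u+\nu$ belongs to $\partial g(\hat x)$, and

$$\|\hat\xi-\xi\|\le\sqrt8\cdot2\sqrt2\,\varepsilon w_j\le\varepsilon/2.\qquad\square$$

*Remark 3.3* Round the minimizer $x$ of $F_b$ as above, with any $h=2^{-j}\le1$. For the $\ell_1$ norm and the anisotropic total variation, monotonicity gives $\partial g(x)\subset\partial g(\hat x)$. Hence $p_g(n,\varepsilon)\le\lceil\log_2(n/\varepsilon)\rceil$.

The isotropic total variation and the nuclear norm are $3n$-Lipschitz. Write $b-x=\zeta+\nu$ with $\zeta\in\partial R(x)$ and $\nu$ normal to $S$. Since $\langle\nu,\hat x-x\rangle=0$,

$$F_b(\hat x)-F_b(x)=R(\hat x)-R(x)-\langle\zeta,\hat x-x\rangle+\tfrac12\|\hat x-x\|^2\le7n^2h.$$

So a small objective gap needs only logarithmically many bits.

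For the lower bound, let $n\ge9$ and let $s\ge2$ be even. We define a *chain* of pixels $u_1,\dots,u_K$ by passing through the rows $i=1,\dots,n-1$ in order. According to the remainder of $i$ modulo $s+1$, the chain visits

- $(i,n-1),(i,n-2),\dots,(i,4)$ if the remainder is odd;
- $(i,3),(i,4),\dots,(i,n-1)$ if it is even and nonzero;
- only $(i,n-1)$ if it is zero.

Rows of the first two kinds are called *swept*. Counting them gives

$$K\ge\frac s{s+1}(n-1)(n-4).\tag{4}$$

For $k\ge2$, the pixels $u_{k-1}$ and $u_k$ share a triangle. Denote its third pixel by $v_k$. There are three cases.

- A step between $(i,j)$ and $(i,j+1)$, in either direction, has $v_k=(i+1,j)$ with $j\le n-2$.
- The step from $(i,4)$ to $(i+1,3)$ has $v_k=(i,3)$, which is off the chain.
- The step from $(i,n-1)$ to $(i+1,n-1)$ has $v_k=(i,n)$, which is off the chain.

Thus $v_k$ is either off the chain or later on it than $u_k$.

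For $\theta\in(0,\frac12]^K$, let $z(\theta)$ equal $\theta_1\theta_2\cdots\theta_k$ at $u_k$ and zero off the chain. Let $G$ be the sum of the terms of $\mathrm{TV}$ that involve a chain pixel. All these terms belong to triangles. The ratios $\theta_k$ turn out to be well-conditioned coordinates for the optimality conditions, although the entries of $z(\theta)$ are extremely small.

**Lemma 3.4** *The function $G$ is differentiable at $z(\theta)$, and $\|\nabla G(z(\theta))\|_\infty<4$. There is an absolute constant $C_0\ge1$ such that*

$$\Psi(\theta):=z(\theta)+\nabla G(z(\theta))=\Psi_0+\mathcal J\theta+E(\theta),\qquad\|E(\theta)\|_\infty\le C_0\|\theta\|_\infty^2.\tag{5}$$

*Here $\Psi_0$ is a constant array, $E$ is continuous, and*

$$\mathcal J\theta=\theta_1e_{u_1}+\sum_{k=2}^K\gamma_k\theta_k(e_{u_k}-e_{v_k}),\qquad\gamma_k\in\{1,1/\sqrt8\}.$$

*The square matrix $J$ formed by the rows of $\mathcal J$ on the chain is invertible, and $\|J^{-1}\|_{\infty\to\infty}\le3s$.*

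*Proof* Each term of $G$ has the form $\phi(t_0,t_1,t_2)=\sqrt{(t_1-t_0)^2+(t_2-t_0)^2}$. This function is smooth away from constant triples, and its gradient is invariant under positive scaling. Its partial derivatives are bounded by $\sqrt2$, $1$ and $1$. A pixel plays each of the three roles at most once, which gives the bound $2+\sqrt2<4$.

At a coordinate unit vector, direct differentiation shows that the Hessian of $\phi$ is $\gamma(e-e')(e-e')^T$, where $e,e'$ are the other two unit vectors. Here $\gamma=1/\sqrt8$ at $(1,0,0)$, and $\gamma=1$ at $(0,1,0)$ and $(0,0,1)$.

Consider a triangle whose earliest chain pixel is $u_k$, and divide the three values of $z(\theta)$ on it by the value at $u_k$. The result is $1$ at $u_k$, and $\theta_{k+1}$ at $u_{k+1}$ if that pixel is present. Every other value lies in $[0,\|\theta\|_\infty^2]$. On the set of triples with one entry $1$ and two entries in $[0,\frac12]$, the third derivatives of $\phi$ are bounded.

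By Taylor's formula, the gradient of this term is therefore a constant, plus $\gamma_{k+1}\theta_{k+1}(e_{u_{k+1}}-e_{v_{k+1}})$ if $u_{k+1}$ is present, plus $O(\|\theta\|_\infty^2)$. Each pair $u_k,u_{k+1}$ lies in exactly one triangle, and $u_k$ is the earliest chain pixel there. Also, $z(\theta)=\theta_1e_{u_1}+O(\|\theta\|_\infty^2)$ entrywise. Since each pixel lies in at most three triangles, (5) follows.

Finally, $J=(I-W)\operatorname{diag}(1,\gamma_2,\dots,\gamma_K)$, where $We_{u_k}=e_{v_k}$ if $k\ge2$ and $v_k$ is on the chain, and $We_{u_k}=0$ otherwise. Only horizontal steps contribute to $W$, and they have distinct third pixels. So $\|W\|_{\infty\to\infty}\le1$. Moreover, $W$ moves a pixel from a swept row to the next row, which must also be swept. There are at most $s$ consecutive swept rows, so $W^s=0$. Hence $\|J^{-1}\|_{\infty\to\infty}\le\sqrt8\,s$. □

We can now determine the precision.

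**Theorem 3.5** *Let $g=\mathrm{TV}+\delta_S$. There is an absolute constant $\varepsilon_0>0$ such that the following holds for $n\ge9$ and $0<\varepsilon\le\varepsilon_0$. Put*

$$p_0=(n-1)(n-4)(\Lambda-\log_2\Lambda-8).$$

*There is an image $b^*$ such that, whenever $\|b-b^*\|_\infty\le\varepsilon$, every $\varepsilon$-stationary point $x$ for $b$ has an entry with*

$$0<1-x_u\le2^{-p_0}.\tag{6}$$

*Consequently $p_0\le p_g(n,\varepsilon)\le n^2(\Lambda+66)$. In particular,*

$$p_g(n,\varepsilon)=(1+o(1))\,n^2\log_2(1/\varepsilon)$$

*as $n\to\infty$ and $\varepsilon\to0$, at any relative speed.*

*Proof* Let $c_0=1/(2916C_0)$ and $0<\eta\le c_0s^{-2}$. Put $q=18s\eta$ and $\bar\theta=2q\mathbf 1$. Then $3q\le\frac12$, and on the cube $Q=[q,3q]^K$ we have

$$\|E(\theta)\|_\infty\le9C_0q^2\le\eta.\tag{7}$$

Let $c^*$ equal $\Psi_0+\mathcal J\bar\theta$ on the chain and $-5$ elsewhere. Take any $c$ with $\|c-c^*\|_\infty\le\eta$, and consider the continuous map

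$$\theta\mapsto\bar\theta+J^{-1}\big[c-c^*-E(\theta)\big]_{\rm chain}.\tag{8}$$

On $Q$, its values lie within $6s\eta\le q$ of $\bar\theta$ in the maximum norm. By Brouwer's theorem it has a fixed point $\theta\in Q$.

At this point $c-\Psi(\theta)$ vanishes on the chain. It is negative elsewhere, because there $c_u\le-4$ and $|\Psi(\theta)_u|<4$. So it is normal to $S$ at $z(\theta)$. The function $\mathrm{TV}-G$ is nonnegative and vanishes at $z(\theta)$, so it has the subgradient zero there. It follows that $z(\theta)=\operatorname{prox}_g(c)$.

The function $g$ is invariant under $x\mapsto\mathbf 1-x$. With $b^*=\mathbf 1-c^*$, we have thus shown that

$$\|b'-b^*\|_\infty\le\eta\quad\Longrightarrow\quad0<1-\operatorname{prox}_g(b')_{u_k}\le(54s\eta)^k\quad(1\le k\le K).\tag{9}$$

Now take $\eta=2\varepsilon$ and an even $s\in[\Lambda,\Lambda+2]$. If $\varepsilon_0$ is small enough, then $\eta\le c_0s^{-2}$ and $\Lambda\ge16$, so that $108s\le128\Lambda$. The number $H=-\log_2(54s\eta)$ then satisfies

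$$0<\Lambda-\log_2\Lambda-7\le H\le s.$$

By (4), $KH\ge(n-1)(n-4)(H-1)\ge p_0$. Remark 2.4 and (9) now give (6) at $u=u_K$.

A number satisfying (6) is not in $2^{-p}\mathbb Z$ for $p<p_0$. The upper bound is Lemma 3.2 with $x=\operatorname{prox}_g(b)$ and $\xi=b-x$. □

Inequality (6) also excludes fractions with denominator below $2^{p_0}$, and binary floating-point numbers with fewer than $p_0$ significant bits. Lemma 3.1 applies to each of these formats. The two bounds also carry over to a single execution of Step 2.

**Corollary 3.6** *Let $g=\mathrm{TV}+\delta_S$, $L=1$ and $0<\sigma<\frac12$. Let $\bar x$ be the exact solution of the subproblem in (2), and put $\delta=\|\bar x-x^k\|$.*

(i) *If $0<\delta\le1$, then (3) holds at some point with at most $n^2\big(\log_2\frac1{\sigma\delta}+68\big)$ fractional bits per entry.*

(ii) *Let $n,\varepsilon,b$ be as in Theorem 3.5, let $f=\frac12\|\cdot-b\|^2$, and let $\delta\le\varepsilon/3$. Then every point satisfying (3) has an entry as in (6).*

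*Proof* (i) Apply Lemma 3.2 with tolerance $\sigma\delta/4$ to $\bar x$ and $\xi=y^k-\bar x-\nabla f(y^k)$. The vector $d=(\hat\xi-\xi)+(\hat x-\bar x)$ satisfies the inclusion in (3) at $\hat x$. Also $\|d\|\le\sigma\delta/4\le\frac\sigma2\|\hat x-x^k\|$, which implies the inequality in (3).

(ii) We have $d^{k+1}\in\partial F_b(x^{k+1})$, so strong convexity gives $\|x^{k+1}-\bar x\|\le\|d^{k+1}\|$. Hence $\|d^{k+1}\|\le\sqrt\sigma(\delta+\|d^{k+1}\|)$, and so $\|d^{k+1}\|\le3\delta\le\varepsilon$. □

At polynomially small tolerances, the order of growth is the same without the box.

**Theorem 3.7** *Let $g=\mathrm{TV}$, $n\ge9$ and $0<\varepsilon\le c_0n^{-3}$, with the absolute constant $c_0$ above. Then*

$$\tfrac12(n-1)(n-4)\Lambda\le(n-1)(n-4)\log_2\frac1{54n\varepsilon}\le p_g(n,\varepsilon)\le n^2(\Lambda+66).$$

*Proof* The first inequality holds because $54n\sqrt\varepsilon\le1$, and the last follows from Lemma 3.2. For the middle one, take the even $s\in\{n-1,n\}$. All rows $1,\dots,n-1$ are then swept, so $K\ge(n-1)(n-4)$.

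Put $\eta=\varepsilon$ and define $q,\bar\theta,Q$ as before. This time let $c^*=\Psi_0+\mathcal J\bar\theta$ at every pixel. Given $c$ with $\|c-c^*\|_\infty\le\eta$, let $t(\theta)$ be the mean entry of $c-\Psi(\theta)$. The entries of $\mathcal J\theta$ sum to $\theta_1$, so (7) gives $|t(\theta)|\le2\eta+q/N$ on $Q$.

Subtract $t(\theta)\mathbf 1$ inside the bracket in (8). Since $3s(4\eta+q/N)\le q$, the new map also has a fixed point $\theta\in Q$. The array

$$w=c-\Psi(\theta)-t(\theta)\mathbf 1$$

then vanishes on the chain and has sum zero. It satisfies $\|w\|_\infty\le4\eta+q/N+3q\le4q$.

The pixels off the chain are those of columns $1,2,n$, those of row $n$, and the pixels $(i,3)$ with $i$ odd. They are connected by differences occurring in $\mathrm{TV}-G$. Indeed, it suffices to use the terms indexed by column $1$, column $n$, row $n$, and $(i,2)$ with $i$ odd.

Along a spanning tree, $w$ is a combination of these differences with coefficients of modulus at most $4Nq\le72c_0<1/\sqrt2$. Each term of $\mathrm{TV}-G$ contains at most two differences and vanishes at $z(\theta)$. So $w\in\partial(\mathrm{TV}-G)(z(\theta))$.

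Hence $\operatorname{prox}_g(c)=z(\theta)+t(\theta)\mathbf 1$. Two entries of this image differ by a positive number not exceeding $(54n\varepsilon)^K$. Remark 2.4 completes the proof. □

### 3.3 Algebraic analysis for the nuclear norm

Let $n\ge36$, $m=\lfloor(n-6)/10\rfloor\ge3$ and $M=2^m$. Let $t$ be the root in $(0,\frac13)$ of

$$\chi(T)=T^M+3T-1,$$

and put $t_i=t^{2^i}$ for $0\le i<m$. We encode these repeated squarings in a matrix in $S$.

Let $r=5m+3$. Label the standard basis of $\mathbb R^r$ as $e_i^1,\dots,e_i^5$ for $0\le i<m$, together with $e_*^1,e_*^2,e_*^3$. Subscripts $i\pm1$ are read modulo $m$. Introduce scalar unknowns $p_i,q_i,u_i,v_i,w_i,y_i,z_i$ and $s_1,s_2,s_3$. The matrix $B$ has the $r$ columns

$$\begin{aligned}
&B_i^1=p_ie_i^1+e_i^2+e_i^5,&&B_i^2=q_ie_i^3+e_i^2,\\
&B_i^3=e_i^2+e_i^4,&&B_i^4=e_i^1+e_i^4,\\
&B_i^5=e_i^5+e_{i+1}^2\quad(i<m-1),&&B_{m-1}^5=e_{m-1}^5+e_*^1+e_*^2+e_*^3,\\
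&B_*^j=e_*^j+e_0^2\quad(j=1,2,3).
\end{aligned}$$

The matrix $A$ has the $m$ rows

$$A_i=y_ie_i^1+v_ie_i^2+e_i^3+w_ie_i^4+z_ie_i^5+e_{i+1}^1+u_{i+1}e_{i+1}^2+e_{i+1}^3,$$

except that $\sum_js_je_*^j$ is added to $A_{m-1}$. Each unknown occupies exactly one entry of $A$ or $B$. We require the following entries of $AB$ to equal $1$:

$$\begin{aligned}
&A_{i-1}B_i^1=p_i+u_i,&&A_{i-1}B_i^2=q_i+u_i,\\
&A_iB_i^2=q_i+v_i,&&A_iB_i^3=v_i+w_i,\\
&A_iB_i^4=y_i+w_i,&&A_iB_i^1=p_iy_i+v_i+z_i,\\
&A_iB_i^5=z_i+u_{i+1}\quad(i<m-1),\\
&A_{m-1}B_{m-1}^5=z_{m-1}+s_1+s_2+s_3,&&A_{m-1}B_*^j=s_j+u_0.
\end{aligned}\tag{10}$$

Since $\chi(t)=0$, a solution is

$$p_i=q_i=w_i=t_i,\qquad u_i=v_i=y_i=1-t_i,\qquad z_i=t_i^2,\qquad s_j=t.$$

We fix these values. The only other nonzero entries of $AB$ are

$$A_{i-1}B_i^3=u_i,\qquad A_{i-1}B_i^4=1,\qquad A_{i+1}B_i^5=v_{i+1}\ \ (i<m-1),\qquad A_0B_*^j=v_0.$$

As $n\ge2r$, we can pad $A$ with zero rows and $B$ with zero columns to obtain the $n\times n$ matrix

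$$X^*=\begin{pmatrix}I_r&B\\A&AB\end{pmatrix}\in S,\qquad\operatorname{rank}X^*=r.$$

Let $\Omega$ consist of all positions in the block $I_r$, all positions in $A$ and $B$ that carry no unknown, and the positions listed in (10). On $\Omega$, every entry of $X^*$ is $0$ or $1$. Let $U,V,\mathcal N$ be as in Lemma 2.5 for $X^*$. We write $P_\Omega$ and $P_{\mathcal N}$ for the orthogonal projections onto the matrices supported on $\Omega$ and onto $\mathcal N$.

**Lemma 3.8** *There is an absolute constant $\varepsilon_1>0$ such that, for all $Z$,*

$$\mu(Z):=\|P_\Omega Z\|+\|P_{\mathcal N}Z\|\ge2\varepsilon_1\|Z\|.$$

*Proof* The entries of $A$ and $B$ lie in $[0,1]$, and each row and column has at most eleven nonzero entries. So both spectral norms are $O(1)$. Split $Z$ into blocks like $X^*$, and write $\mu=\mu(Z)$. The expression

$$\begin{pmatrix}-A&I\end{pmatrix}Z\begin{pmatrix}-B\\I\end{pmatrix}=AZ_{11}B-AZ_{12}-Z_{21}B+Z_{22}\tag{11}$$

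depends only on $P_{\mathcal N}Z$, because the outer factors annihilate $X^*$ from the left and from the right. Its norm is therefore $O(\mu)$.

Let $\dot A$ and $\dot B$ be the parts of $Z_{21}$ and $Z_{12}$ at the positions of the unknowns, and denote their entries by $\dot p_i,\dot q_i,\dots$. The remaining parts of these blocks have norm at most $\mu$. So do $Z_{11}$ and the part of $Z_{22}$ on $\Omega$. By (11), the entries of $\dot AB+A\dot B$ at the positions (10) have total norm $O(\mu)$. These entries are the linearizations of the expressions in (10).

Let $\rho_i$ be the norm of the linearized expressions with index $i$, where the last line of (10) is counted with $i=m-1$. Then $\sum_i\rho_i^2=O(\mu^2)$. The first six expressions give, in order,

$$\begin{aligned}
&\dot p_i=-\dot u_i+O(\rho_i),&&\dot q_i=-\dot u_i+O(\rho_i),&&\dot v_i=\dot u_i+O(\rho_i),\\
&\dot w_i=-\dot u_i+O(\rho_i),&&\dot y_i=\dot u_i+O(\rho_i),&&\dot z_i=-2t_i\dot u_i+O(\rho_i).
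\end{aligned}$$

The others give $\dot s_j=-\dot u_0+O(\rho_{m-1})$ and

$$\dot u_{i+1}=2t_i\dot u_i+O(\rho_i)\quad(i<m-1),\qquad\dot u_0=-\tfrac23t_{m-1}\dot u_{m-1}+O(\rho_{m-1}).$$

All multipliers in this cyclic system have modulus at most $\frac23$. Hence $\|\dot u\|\le\frac23\|\dot u\|+O(\mu)$. It follows that $\dot u$, then $\dot A$ and $\dot B$, and then $Z_{21}$ and $Z_{12}$ have norm $O(\mu)$. By (11), so does $Z_{22}$. □

**Lemma 3.9** *The number $t$ has degree $M$ over $\mathbb Q$ and is not $M$-reachable.*

*Proof* On the unit circle, $|3T|>|T^M-1|$. By Rouché's theorem, $\chi$ has exactly one root in the closed unit disk. Every nonconstant monic integer factor of $\chi$ has constant term $\pm1$, and hence has a root in that disk. So $\chi$ is irreducible.

Since $\gcd(3(M-1),M)=1$, Lemma 2.6 shows that its Galois group over $\mathbb Q$ is $\mathfrak S_M$. The group over $\mathbb K_0$ is the same, because $\mathbb K_0$ is purely transcendental over $\mathbb Q$.

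Suppose that the group $\Gamma$ of $\chi$ over $\mathbb K_i$ contains the alternating group $\mathfrak A_M$. The group $\Gamma'$ over $\mathbb K_{i+1}$ is normal in $\Gamma$, and $\Gamma/\Gamma'$ is a quotient of $\operatorname{Gal}(\mathbb K_{i+1}/\mathbb K_i)$. The latter group is solvable or has order at most $(M-1)!<M!/2$. So $\Gamma'$ is nontrivial. As $M\ge8$, it contains $\mathfrak A_M$.

By induction, $\chi$ remains irreducible over every field of the tower. None of these fields contains $t$. □

This leads to the second main result.

**Theorem 3.10** *Let $g=\|\cdot\|_*+\delta_S$, $n\ge36$ and $M=2^{\lfloor(n-6)/10\rfloor}$. There is a matrix $b^*$ such that, whenever $\|b-b^*\|\le\varepsilon_1$, the only $\varepsilon_1$-stationary point for $b$ is $X^*$. This matrix has an entry of algebraic degree $M$ that is not $M$-reachable.*

*In particular, let $f=\frac12\|\cdot-b\|^2$, $L=1$ and $\mathrm{tol}\le\varepsilon_1$, and suppose that the inner solver returns only $M$-reachable numbers. Then, for every starting point and all admissible $\sigma$ and $\beta_k$, some inner loop of Algorithm 1 never ends.*

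*Proof* Let $Y=P_\Omega(2X^*-\mathbf 1)$. On $\Omega$, this matrix is $+1$ where $X^*$ is $1$ and $-1$ where $X^*$ is $0$. Therefore $Y+Z$ is normal to $S$ at $X^*$ for every $Z$ supported on $\Omega$ with $\|Z\|\le1$. Together with Lemma 2.5, this gives

$$\partial g(X^*)\supset UV^T+Y+\mathcal B,$$

where $\mathcal B$ is the sum of the Frobenius unit balls of the ranges of $P_\Omega$ and $P_{\mathcal N}$.

The support function of the compact convex set $\mathcal B$ is $\mu$. By Lemma 3.8, $\mathcal B$ contains the ball of radius $2\varepsilon_1$ about zero. Put $b^*=X^*+UV^T+Y$. Then $\operatorname{prox}_g(b')=X^*$ whenever $\|b'-b^*\|\le2\varepsilon_1$, and Remark 2.4 gives the first assertion.

The number $t$ is an entry of $X^*$. The remaining assertions follow from Lemmas 3.9 and 3.1. □

*Remark 3.11* For $n\ge76$ we have $M>n$. The permitted operations then include the exact proximal mappings of both summands of $g$, as well as the solution of linear systems of any size. With data, starting point and constants in $\mathbb K_0$, the theorem thus covers Dykstra's method, the alternating direction method, and Newton or interior point iterations. It still applies if these are followed by any rounding or rank truncation built from the same operations. Rational data are dense in the ball of Theorem 3.10, and almost every $b$ in it has algebraically independent entries.

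## 4 Numerical example

The constants in Theorem 3.5 were not optimized. The following instance, which can be checked by hand, shows that the obstruction already occurs at ordinary sizes and tolerances. Let $n=10$ and $g=\mathrm{TV}+\delta_S$, and put

$$b^*_{11}=-0.42,\qquad b^*_{12}=\dots=b^*_{19}=0.29,\qquad b^*_{ij}=2\ \text{ otherwise}.$$

This is a thin line on a saturated background.

**Proposition 4.1** *If $\|b-b^*\|_\infty\le10^{-3}$, then no array of IEEE double precision numbers is $10^{-3}$-stationary for $b$.*

*Proof* By Remark 2.4, it suffices to examine $\operatorname{prox}_g(b')$ for $\|b'-b^*\|_\infty\le0.002$. Put $c=\mathbf 1-b'$. We seek $z=\operatorname{prox}_g(c)$ with $z_{1k}=\theta_1\cdots\theta_k$ for $k\le9$ and all other entries zero, where $\theta\in[0.001,1/64]^9$. Set $\theta_{10}=0$ and

$$\alpha(\tau)=\frac{2-\tau}{\sqrt{1+(1-\tau)^2}},\qquad\omega(\tau)=\frac{1-\tau}{\sqrt{1+(1-\tau)^2}}.$$

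The optimality conditions at the nine pixels are

$$\theta_1+\alpha(\theta_2)=c_{11},\qquad\theta_1\cdots\theta_k+\alpha(\theta_{k+1})-\omega(\theta_k)=c_{1k}\quad(2\le k\le9).\tag{12}$$

From $\alpha(\tau)^2=2-\tau^2/(2-2\tau+\tau^2)$ we get $1.4141<\alpha<1.4143$ on $[0,1/64]$. Also $\omega(0.001)>0.7067$ and $\omega(1/64)=63/\sqrt{8065}<0.7016$. For $k\ge2$, the product $\theta_1\cdots\theta_k$ lies in $(0,0.0003)$. These estimates give Table 1.

**Table 1** The two sides of equation $k$ in (12)

| Equation | Left side at $\theta_k=0.001$ | Right side | Left side at $\theta_k=1/64$ |
|---|---|---|---|
| $k=1$ | $<1.4153$ | in $[1.418,\,1.422]$ | $>1.4297$ |
| $2\le k\le9$ | $<0.7079$ | in $[0.708,\,0.712]$ | $>0.7125$ |

Each equation changes sign between the corresponding opposite faces of the cube. By the Poincaré–Miranda theorem, (12) has a solution in the cube.

At every other pixel $u$, the partial derivative of the sum of the nine nonzero terms of $\mathrm{TV}$ is at least $-64/\sqrt{8065}>-0.72$, while $c_u\le-0.998$. So the normal cone condition holds there, and $z=\operatorname{prox}_g(c)$.

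Thus the entry $(1,9)$ of $\operatorname{prox}_g(b')=\mathbf 1-z$ lies in $[1-2^{-54},1)$. The largest double precision number below $1$ is $1-2^{-53}$. □

Now apply Algorithm 1 with $f=\frac12\|\cdot-b\|^2$, $L=1$ and the tolerance $10^{-4}$ used in [2]. If the iterates are stored in double precision, Lemma 3.1 shows that some inner loop never ends. This holds for every inner solver, every starting point and all admissible parameters. A program that escapes by treating tiny differences as zero is checking a weaker condition than (3).

## 5 Conclusions

The exact subdifferential in the relative error criterion of [2] has a cost that outer convergence rates do not show. For isotropic total variation over a box, the worst-case precision is asymptotic to $n^2\log_2(1/\varepsilon)$ bits per pixel. For the nuclear norm over a box, an absolute tolerance can already force an algebraic degree exponential in $n$.

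The first lower bound concerns iterates stored as fixed-point numbers, floating-point numbers or fractions. It does not exclude symbolic formats that store small differences separately. The second concerns the operations of Definition 2.3, which do not include transcendental functions, and we do not know whether its exponent is optimal. Neither bound applies to criteria based on objective gaps.
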